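# Fair Admission Control for Hierarchical Beamforming and Tree Networks: Erlang's Law with a ln L / ln ln L Reserve

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study admission control in loss networks whose routes are paths in a tree, a class that contains streaming traffic under hierarchical beamforming. Flows arrive as Poisson processes of known rates and have exponential durations with a common mean. Dimension each link on its own by Erlang's square root rule, with a safety factor at most logarithmic in the load. Then enlarge its margin by a factor $1+\varepsilon$ and add $(1+\varepsilon)\ln L/\ln\ln L$ circuits, where $L$ bounds the route length. We construct an online policy under which the blocking probability of every route is at most a constant times the Erlang blocking probability of its worst link. Both terms of this rule are asymptotically optimal in the worst case. At full load with $\xi$ circuits per link, the best blocking probability that can be guaranteed to all routes has order $\min\{1,\ 1/\sqrt\xi+\ln L/(\xi\ln\ln L)\}$. Product form policies cannot guarantee less than order $\min\{1,\sqrt{\ln L/\xi}\}$.

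## 1 Introduction

In a loss network, a flow needs circuits on all links of its route at once. If flows are admitted whenever they fit, long routes suffer. Floquet, Combes and Altman [5] met this problem in hierarchical beamforming, where a wide beam competes with every narrower beam below it. They computed the blocking probabilities of streaming traffic, observed that the root of the codebook is penalized, and asked for admission policies that remove the penalty.

The natural benchmark is a single link. With load $A$ and $A+\beta\sqrt A$ circuits, $0\le\beta\le\ln A$, Erlang's formula has order $e^{-\beta^2/2}/\sqrt A$. The question is whether every route can obtain this performance, however many links it crosses.

Earlier work is surveyed by Kelly [9]. For unit demands, Whitt [12] bounds the blocking probability of a route by the *sum* of the Erlang probabilities of its links. Together with random thinning, this gives blocking $O(\sqrt{\ln L/\xi})$ at full load, for $\xi$ circuits per link and routes of at most $L$ links. Trunk reservation and optimal control are studied in [6, 10], and penalty function policies in [8]. For general networks of reusable resources, Aminian, Niazadeh and Nuti [2] recently obtained a relative loss of $\sqrt{2\ln L/\xi}+O(1/\sqrt\xi)$. We know of no better order for trees. The quantity $\ln L/\ln\ln L$ appears in [3, 7] as the competitive ratio for allocating intervals with unit supply, in a model without departures. The guarantees of [3] improve with the supply but stop at a constant factor.

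In this article we show that on trees, with Poisson arrivals and exponential durations of common mean, the sum over links can be replaced by a constant times the *maximum*. The price is a factor $1+\varepsilon$ on the square root margin and a reserve of about $\ln L/\ln\ln L$ circuits. The reserve depends neither on the load nor on the size of the network. A lower bound for all online policies shows that the reserve is necessary, with the same leading constant, already for hierarchical codebooks. We also show that the order $\sqrt{\ln L/\xi}$ cannot be improved for product form policies, for general topologies, or for arbitrary route dependent mean durations.

Section 2 gives the model. Section 3 constructs and analyzes the policy. Section 4 proves its optimality, Section 5 treats product form policies and the role of the assumptions, and Section 6 concludes.

## 2 The model

### 2.1 Tree networks and hierarchical codebooks

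The *links* of a tree network are the edges of a finite tree, and link $l$ has capacity $\xi_l$. Each *route* $v\in V$ is a path with at most $L$ links, where $L\ge16$. Flows of route $v$ arrive as an independent Poisson process of rate $\rho_v$. Their durations are independent and exponential with mean $1$.

An admitted flow holds $s_v$ circuits on each link of its route and cannot be interrupted. We take the largest demand as the unit of capacity, so that the *size* $s_v$ lies in $(0,1]$. The *load* of a link is the sum of $s_v\rho_v$ over the routes that use it.

In the streaming model of [5], beams form a rooted tree. A state is admissible if the flows along each path from the root to a leaf use at most $\xi$ circuits. List the leaves in depth first order and regard them as the links of a line. Each beam then uses the interval of leaves below it. Hence a codebook with at most $L$ leaves and a common mean duration is a tree network.

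### 2.2 Admission control

A *policy* admits or blocks each flow on arrival and respects the capacities. It may use the loads, the route of the flow, the earlier flows and independent randomness. Its decisions are jointly stationary with the traffic, and $p_v$ denotes the blocking probability of route $v$.

We attach a duration to every flow, and call the flow *present* during that time even if it was blocked. The controller can simulate the durations of blocked flows, as in [8]. Our policy uses only past arrivals and departures. The lower bounds hold even if the durations of earlier flows are known in advance.

### 2.3 Notations used

Let $\varphi(L)=\ln L/\ln\ln L$. Constants written $c_\varepsilon$ depend only on $\varepsilon$ and may change from line to line.

Each flow of route $v$ receives an independent uniform mark $y\in(0,1)$, and $x=(v,y)$ is its *type*. The load measure $\mu$ on types is $s_v\rho_v\,dy$. We identify a link with the set of types that use it.

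For a set of types $\mathcal B$, let $X_t(\mathcal B)$ be the total size of the flows with type in $\mathcal B$ that are present just before time $t$. Its mean is $\mu(\mathcal B)$. We omit $t$ when only the stationary law matters.

By convexity, $e^{\lambda s}-1\le s(e^\lambda-1)$ for $s\in[0,1]$ and all real $\lambda$. So if $X$ is a sum of sizes over a Poisson process and has mean $a$, then for $|\lambda|\le1$ and $\theta>0$,
$$
\mathbb E e^{\lambda(X-a)}\le e^{a\lambda^2},\qquad \mathbb P(X>a+\theta)\le e^{-\theta^2/(2(a+\theta))}. \tag{1}
$$

## 3 An algorithm for fair admission control

### 3.1 Blocking probability

**Theorem 1.** *For every $\varepsilon>0$ there is $c_\varepsilon$ with the following property. Consider a tree network as in Section 2. Let $A_l\ge1$ be an upper bound on the load of link $l$, let $0\le\beta_l\le\ln A_l$, and assume that*
$$
\xi_l\ \ge\ A_l+(1+\varepsilon)\big(\beta_l\sqrt{A_l}+\varphi(L)\big)\qquad\text{for all } l .
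$$
*Then there is a policy under which every route $v$ satisfies*
$$
p_v\ \le\ c_\varepsilon\max_{l\text{ on }v}\frac{e^{-\beta_l^2/2}}{\sqrt{A_l}} .
$$

The main step concerns links of comparable load. A *filter* is a policy that ignores the capacities: it passes or stops each flow. Let $W_t(l)$ be the total size of the passed flows present on $l$ just before $t$.

**Proposition 1.** *Let $0<\varepsilon\le1/2$, let $A\ge A_0(\varepsilon)$ be an integer, and let $1\le\beta\le\ln A$. Put $\bar p=e^{-(1+\varepsilon)\beta^2/2}/\sqrt A$. Assume that the load $A_l$ of each link is an integer in $[A/4,A]$. Then there is a filter that stops a flow of any route with probability at most $c_\varepsilon\bar p$, and such that for all $l$,*
$$
\mathbb P\Big(W(l)+1>A_l+(1+16\varepsilon)\beta\sqrt{A_l}+5\sqrt A+(1+\varepsilon)\varphi(L)\Big)\le \bar p/L .
$$

### 3.2 Ranking the flows of a link

The filter ranks the types of each link, and a flow reacts only to flows ranked before it. We need rankings in which a flow sees few distinct sets of predecessors, even on a long route. The next two lemmas provide them. Their proofs are in the Appendix.

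Root the tree, and partition its links into downward paths called *lines*. For $x\in l$, let $g(x,l)$ be the number of changes of line along the route of $x$, from its highest vertex down to $l$. For $0<\delta\le A$, say that $x$ is *$\delta$-remote* on $l$ if $g(x,l)\ge3\ln(4A/\delta)$.

A route consists of at most two downward paths. Hence the links on which a given type is not $\delta$-remote lie in at most $2\lceil3\ln(4A/\delta)\rceil$ lines.

**Lemma 1.** *If all loads are at most $A$, the lines can be chosen so that, for every $\delta$ and every link, the $\delta$-remote types have load at most $\delta$.*

**Lemma 2.** *For each link $l$ of a line, let targets $0<M_1(l)<\dots<M_n(l)\le\mu(l)$ be given. There are sets $\mathcal C_1(l)\subset\dots\subset\mathcal C_n(l)\subset l$ with $\mu(\mathcal C_i(l))=M_i(l)$ and the following property. Fix a type $x$, an index $i$, and values for the first $i$ targets. Among the links with these targets and with $x\in l\setminus\mathcal C_i(l)$, there are at most $2(i+1)$ distinct chains $(\mathcal C_1(l),\dots,\mathcal C_i(l))$.*

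### 3.3 The filter

Work under the assumptions of Proposition 1, with the lines of Lemma 1. Set
$$
\omega=\max(\ln L,\sqrt A),\quad \Lambda=\ln\omega,\quad z=\Lambda^{17},\quad \eta=z^{-2},\quad q=z^3,\quad K=\lceil\omega/z^4\rceil .
$$
Note that $\beta\le\ln A\le2\Lambda$. All estimates below hold for $A\ge A_0(\varepsilon)$, uniformly in $L$, $\beta$ and the network.

The first stage corrects fluctuations of order $\sqrt A$ by light random thinning. The second deals with deviations so rare that they occur on about one link out of $L$.

**Stage 1.** If $A\le\omega$, this stage keeps every flow and we set $u=0$. Otherwise set $u=z/\sqrt A$, and let $k$ be the least integer with $(3/2)^k\ge\Lambda^3$. For $1\le j\le k$ put
$$
\delta_j=\varepsilon^24^{-j}A,\qquad M_j(l)=\delta_j\big(\lfloor A_l/\delta_j\rfloor-1\big).
$$
Let $\mathcal C_j(l)$ be the sets given by Lemma 2 on each line.

Since $\delta_j\le A_l-M_j(l)<2\delta_j$, the load of $\mathcal C_{j+1}(l)\setminus\mathcal C_j(l)$ lies between $\delta_j/2$ and $2\delta_j$. Remove the $(\delta_j/4)$-remote types from this set and call the rest $\mathcal R_j(l)$. Then $\mu(\mathcal R_j(l))\ge\delta_j/4$. Define
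$$
\theta_1=(1+\varepsilon)\beta\sqrt{M_1(l)},\qquad \theta_{j+1}=\theta_j+\big(3+(3/2)^{j+1}\big)\beta\sqrt{\delta_j},\qquad u_j=\frac{16\beta\,8^j}{\varepsilon^3\sqrt A}.
$$
Summing gives $\theta_k\le(1+16\varepsilon)\beta\sqrt{A_l}$. For $j<k$ we have $8^j\le\Lambda^{15.4}$, so $u_j\le u\le\eta/3$.

Let $V_t(\mathcal B)$ be the part of $X_t(\mathcal B)$ due to flows kept by this stage. *Alarm* $(l,j)$ is on at time $t$ if
$$
V_t(\mathcal C_j(l))>M_j(l)+\theta_j .
$$
While it is on, with $j<k$, flows with type in $\mathcal R_j(l)$ are thinned with probability $u_j$.

**Stage 2.** Let $J\ge0$ be the least integer with $Az^{-J}\le\omega$. Then $J+1\le\Lambda$, and $J=0$ if $A\le\omega$. For link $l$ put
$$
a_j=A_l(z^{-j}-z^{-j-1})\quad(0\le j<J),\qquad a_J=A_lz^{-J}.
$$
Thus $\sum_ja_j=A_l$, $a_{j-1}\le za_j$ and $a_J\le\omega$.

Apply Lemma 2 again and take successive differences. This cuts $l$ into ordered *blocks* $\mathcal B_1,\dots,\mathcal B_{(J+1)K}$: first $K$ blocks of load $a_0/K$, then $K$ blocks of load $a_1/K$, and so on. The union of group $j$ is the *zone* $\mathcal Y_j$. Set
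$$
\sigma_0=(1+16\varepsilon)\beta\sqrt{A_l}+3\sqrt A,\qquad \sigma_j=\sqrt A/\Lambda\quad(j\ge1).
$$

A block $\mathcal B$ is *calm* at time $t$ if:

- (a) $V_t(\mathcal B)\le(1+\eta)\mu(\mathcal B)+q$;
- (b) $V_t(\mathcal B)-V_{t-d}(\mathcal B)\le\eta\mu(\mathcal B)d+q$ for all $d\in[0,1]$;
- (c) in case $\mathcal B$ is the last block of a zone $j<J$, also $V_t(\mathcal Y_j)\le a_j+\sigma_j$.

Test (b) is a leaky bucket constraint [4] applied to net growth. Types that are $1$-remote on $l$ are called *exempt* on $l$. Their load is at most $1$.

> **Algorithm 1 (filter).** A flow of type $x$ arrives.
>
> 1. Draw $U$ uniformly in $(0,1)$. Stop the flow if, for some $l$ and $j<k$, alarm $(l,j)$ is on, $x\in\mathcal R_j(l)$ and $U\le u_j$. Otherwise the flow is *kept*, and it counts in $V$ whatever happens next. When $A\le\omega$, every flow is kept.
> 2. Pass a kept flow if, on each link of its route where it is not exempt, all blocks strictly before its own are calm.

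Almost surely there are arbitrarily early unit intervals with no flow present. The filter restarts after each of them, so its stationary version is well defined.

### 3.4 Proof of Proposition 1

**Alarm probabilities.** Assume that $A>\omega$. We claim that for $1\le j\le k$,
$$
\mathbb P(\text{alarm }(l,j)\text{ is on})\le5\exp\big(-(1+\varepsilon)\beta^2/2-(3/2)^j\big). \tag{2}
$$
For $j=1$ this follows from (1), since $V\le X$ and $\theta_1\le\varepsilon M_1(l)$.

Now let $j<k$, and let $T$ be the event that alarm $(l,j)$ is on. Put
$$
\lambda=\beta/\sqrt{\delta_j}\le1,\qquad M=M_{j+1}(l),\qquad \Delta=V(\mathcal C_{j+1}(l))-M,\qquad f=e^{\lambda\Delta}.
$$
Kept load enters $\mathcal C_{j+1}(l)$ at rate at most $M$. On $T$ the rate is at most $M-u_j\delta_j/4=M-4A\lambda$. The kept flows form a Markov process, and its generator $\mathcal G$ satisfies
$$
\mathcal Gf\le f\big[(M-4A\lambda\mathbf 1_T)(e^\lambda-1)-(M+\Delta)(1-e^{-\lambda})\big]\le2A\lambda^2f\,(1-2\cdot\mathbf 1_T)+1 .
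$$
Here we used $e^\lambda+e^{-\lambda}-2\le2\lambda^2$ and $-\Delta(1-e^{-\lambda})e^{\lambda\Delta}\le1$.

The process is dominated by an infinite server queue, so all moments are finite and $\mathbb E\,\mathcal Gf=0$. Since $A\lambda^2\ge1$, it follows that $\mathbb E[f\mathbf 1_T]\le\mathbb E[f\mathbf 1_{T^c}]+1$.

On $T^c$ we have $\Delta\le\theta_j+X(\mathcal D)-\mu(\mathcal D)$, where $\mathcal D=\mathcal C_{j+1}(l)\setminus\mathcal C_j(l)$. By (1), $\mathbb Ef\le3\exp(\lambda\theta_j+2\beta^2)$. Markov's inequality gives
$$
\mathbb P(\Delta>\theta_{j+1})\le3\exp\big(-\beta^2-(3/2)^{j+1}\big),
$$
which proves (2).

**Losses in Stage 1.** The first $j$ targets of $l$ are determined by $\lfloor A_l/\delta_j\rfloor$, which takes at most $4^j/\varepsilon^2$ values. A type belongs to sets $\mathcal R_j(l)$ on at most $c_\varepsilon j$ lines. Alarm $(l,j)$ is determined by the chain $(\mathcal C_1(l),\dots,\mathcal C_j(l))$. By Lemma 2, a type therefore reacts to at most $c_\varepsilon j^24^j$ distinct alarms of index $j$.

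Poisson arrivals see the stationary state. So a flow is stopped in Stage 1 with probability at most
$$
c_\varepsilon\sum_j j^24^j\,u_j\,\mathbb P_j ,
$$
where $\mathbb P_j$ is the largest probability of an alarm of index $j$.

The factor $\beta$ in $u_j$ is absorbed by the slack in the proof of (2). For $j\ge2$ we obtained the exponent $-\beta^2$, and $\beta e^{-\beta^2}\le c\,e^{-(1+\varepsilon)\beta^2/2}$. For $j=1$, the ratio $\theta_1/M_1(l)$ tends to $0$, so (1) gives $\mathbb P_1\le e^{-(1+2\varepsilon)\beta^2/2}$. The sum is thus at most $c_\varepsilon\bar p$.

We also record a bound on the whole link. The set $l\setminus\mathcal C_k(l)$ has load less than $2\delta_k$. By (1) with $\lambda=\delta_k^{-1/2}\le1$, its content exceeds its load by $\sqrt A$ with probability at most $\exp(2-2^k/\varepsilon)\le e^{-\Lambda^3}$. With (2) for $j=k$, this gives
$$
\mathbb P\big(V(l)>A_l+\sigma_0-2\sqrt A\big)\le6e^{-\Lambda^3}. \tag{3}
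$$

**Losses in Stage 2.** We now allow any $A\ge A_0$. Call a flow *safe* if $U>u$. Safe flows are always kept.

By (1) with $\lambda=\eta$, test (a) fails with probability at most $e^{-z}$.

The increment in (b) is at most the size of all arrivals in $\mathcal B$ during $[t-d,t)$, minus the size of the safe departures from $\mathcal B$ in that interval. As functions of $d$, these are compound Poisson processes with mean rates $\mu(\mathcal B)$ and $(1-u)\mu(\mathcal B)$. Apply the maximal inequality to the exponential supermartingale of each, with $\lambda=\eta/3$ and $\lambda=-\eta/3$ respectively. Each deviates from its mean in the harmful direction by more than $\eta\mu(\mathcal B)d/3+q/2$, for some $d$, with probability at most $e^{-z/6}$. Since $u\le\eta/3$, test (b) fails with probability at most $2e^{-z/6}$.

Test (c) occurs only when $A>\omega$. For $j\ge1$ we have $a_j\le A/z$, and (1) with $\lambda=\sqrt{z/A}$ bounds its failure probability by $\exp(1-\sqrt z/\Lambda)$.

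For $j=0$, the safe flows present in $l\setminus\mathcal Y_0$ have mean size $(1-u)A_l/z\ge A_l/z-\sqrt A$. By (1), their size is below $A_l/z-2\sqrt A$ with probability at most $\exp(1-\sqrt z)$. Outside this event and that of (3), $V(\mathcal Y_0)\le a_0+\sigma_0$.

Altogether, a block fails to be calm with probability at most $8e^{-\Lambda^3}$.

The test of block $i$ is determined by $A_l$ and by the first $i$ blocks. There are at most $A\le\omega^2$ values of $A_l$ and at most $\omega$ indices $i$. A type is non-exempt on $O(\Lambda)$ lines. By Lemma 2, it is subject to at most $\omega^5$ distinct tests. So Stage 2 stops a flow with probability at most $8\omega^5e^{-\Lambda^3}\le\bar p$. This proves the first claim.

**Content of a zone.** Fix a link $l$. We bound $W_0(l)$. Call a flow *regular* if it is passed and is not exempt on $l$. Let $N_j(t)$ be the size of the regular flows of zone $j$ present just before $t$.

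Let $t_i$ be the last arrival time before $0$, of any flow, at which blocks $1,\dots,i$ are all calm. These times are finite and nonincreasing in $i$. Let $T_j$ be the value of $t_i$ for the last block of zone $j$. Put
$$
d_{-1}=0,\qquad d_j=\min(1,-T_j)\quad(0\le j<J),\qquad d_J=1 .
$$
No regular flow enters zone $j$ during $(-d_{j-1},0)$. Let $D_j$ be the size of the regular flows that leave it during this interval.

A *frontier flow* is a non-exempt flow whose block, at its arrival, is the first block of $l$ that is not calm. For $d<1$, let $F_j(d)$ be the size of the frontier flows of zone $j$ that arrive in $[-d,0)$. Let $F_j(1)$ be the size of those that arrive before $0$ and leave after $-1$. The function $F_j$ is nondecreasing.

The sum $N_j(0)+D_j$ is the size of the regular flows of zone $j$ that arrive before $0$ and leave after $-d_{j-1}$. Consider those in block $i$, and note that $t_i\le-d_{j-1}$. The ones that arrived by time $t_i$ have total size at most $V_{t_i}(\mathcal B_i)+1$. The others found blocks $1,\dots,i-1$ calm and block $i$ not calm, so they are counted in $F_j(d_j)$.

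If $d_j=1$, bound each $V_{t_i}(\mathcal B_i)$ by (a). If $d_j<1$, then $0\le t_i-T_j\le d_j$. In that case compare $V_{t_i}(\mathcal B_i)$ with $V_{T_j}(\mathcal B_i)$ using (b), sum over the zone, and apply (c) at time $T_j$. In both cases,
$$
N_j(0)+D_j\le a_j+\sigma_j+K(q+1)+\eta a_jd_j+F_j(d_j). \tag{4}
$$

**Frontier flows.** Let $E$ be the size of the exempt flows present at time $0$. Fix a deterministic vector $\mathbf b\in[0,1]^{J+1}$, and use the filtration that reveals each duration on arrival.

At any time at most one block receives frontier flows, and this block is predictable. Hence the compensator of $E+\sum_jF_j(b_j)$ is at most $1+\sum_j2a_jb_j/K$. The factor $2$ covers the case $b_j=1$, as $1+\int_0^\infty e^{-t}dt=2$.

Take $\lambda=\ln(\eta K)=(1-o(1))\Lambda\ge2$. The exponential supermartingale of the marked arrival process gives
$$
\mathbb E\exp\Big(\lambda E+\lambda\sum_jF_j(b_j)\Big)\le\exp\Big((e^\lambda-1)\Big(1+\sum_j\frac{2a_jb_j}K\Big)\Big)\le\exp\Big(\eta K+\lambda\eta\sum_ja_jb_j\Big).
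$$
Since $\eta K=o(\omega)$, the quantity $E+\sum_j(F_j(b_j)-\eta a_jb_j)$ exceeds $(1+\varepsilon/2)\omega/\Lambda$ with probability at most $e^{-(1+\varepsilon/4)\omega}$.

There are at most $e^{3\Lambda^2}$ vectors whose entries are multiples of $1/A$. Rounding $\mathbf b$ up to this grid costs at most $1$. So, with probability at least $1-e^{-\omega-\Lambda^3}$,
$$
E+\sum_j\big(F_j(b_j)-\eta a_jb_j\big)\le(1+\varepsilon/2)\frac\omega\Lambda+1\qquad\text{for all }\mathbf b\in[0,1]^{J+1}. \tag{5}
$$

**Departures.** Now use the filtration of past arrivals and departures, in which each present flow leaves at rate $1$. Let $H_j(b)$ be the size of the regular departures from zone $j$ in $(-b,0)$. Since $1-e^{-s}\ge s/2$ on $[0,1]$,
$$
\mathbb E\exp\Big(\frac12\int_{-b}^0N_j(t)\,dt-H_j(b)\Big)\le1 .
$$
So, with probability at least $1-e^{-\omega-\Lambda^3}$, the exponent is at most $2\omega$ for all $j$ and all multiples $b\le1$ of $1/A$.

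Call a zone $j\ge1$ *depleted* if $N_j(0)<a_j/2$. The function $N_j$ is nonincreasing on $(-d_{j-1},0]$. On the event just described, every zone $j\ge1$ that is not depleted therefore satisfies
$$
D_j\ge a_jd_{j-1}/4-3\omega. \tag{6}
$$

**Summation.** Assume (5) and (6). We show that the growth allowed in each zone is offset by the next zone. Put $h_j=2\eta a_jd_j$ and $h_{-1}=0$. For $j\ge1$ we have $h_{j-1}\le2a_jd_{j-1}/z$.

If zone $j$ is not depleted, then $h_{j-1}\le D_j+24\omega/z$. This follows from (6), and it is trivial for $j=0$. Substituting in (4),
$$
N_j(0)\le a_j+\sigma_j+K(q+1)+\frac{24\omega}z+h_j-h_{j-1}+\big[F_j(d_j)-\eta a_jd_j\big].
$$
If zone $j$ is depleted, then $N_j(0)<a_j/2\le a_j-h_{j-1}$, so the same inequality holds without the bracket.

Sum over $j$. Apply (5) with $b_j=0$ for depleted zones and $b_j=d_j$ for the others. The terms $h_j$ telescope to $h_J\le2\eta\omega$, and we obtain
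$$
W_0(l)\le E+\sum_jN_j(0)\le A_l+\sigma_0+\sqrt A+O(\Lambda\omega/z)+(1+\varepsilon/2)\frac\omega\Lambda .
$$
Now $\Lambda\omega/z=o(\omega/\Lambda)$, and $(1+\varepsilon)\omega/\Lambda\le(1+\varepsilon)\varphi(L)+\sqrt A$. So the bound in the proposition holds outside an event of probability $2e^{-\omega-\Lambda^3}\le\bar p/L$. ∎

### 3.5 Proof of Theorem 1

It suffices to prove the theorem with $17\varepsilon$ in place of $\varepsilon$, for $\varepsilon\le1/2$.

Group the links by the pair $(A,b)$, where $A$ is the power of two with $A/2<A_l\le A$ and $b=\lfloor\beta_l^2\rfloor$. Block all flows that use a group with $A<A_0$. For their routes the claimed bound exceeds $1$ if $c_\varepsilon$ is large.

For each other group, contract all links outside it. This gives a tree network with routes no longer than before. We run a separate filter on it, fed by all arriving flows that use the group. Loads can be raised at will by simulating dummy flows on single links.

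- If $b\ge81/\varepsilon^2$, raise the loads to $\lceil A_l\rceil$ and apply Proposition 1 with $\beta=\sqrt b$. The rounding and the term $5\sqrt A$ together cost at most $6\sqrt A\le\varepsilon\beta\sqrt{A_l}$.
- If $b<81/\varepsilon^2$, first stop each flow independently with probability $32/\sqrt A$. Then raise the loads to $\lceil A_l-16\sqrt A\rceil$ and apply Proposition 1 with $\beta=1$.

In both cases the threshold of Proposition 1 is at most $\xi_l$.

Admit a flow if all filters on its route pass it and $W(l)+1\le\xi_l$ on each of its links, where $W(l)$ refers to the filter of the group of $l$. Admitted flows are passed flows, so the capacities are respected. By a union bound over at most $L$ links, group $(A,b)$ blocks a flow with probability at most $c_\varepsilon e^{-(1+\varepsilon)b/2}/\sqrt A$.

Let $p^*$ be the maximum in the statement. Every group met by the route has $e^{-b/2}/\sqrt A\le2p^*$. For fixed $b$, the sum over powers of two $A$ is geometric, and is at most $c_\varepsilon e^{-\varepsilon b/2}p^*$. Summing over $b$ completes the proof. ∎

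## 4 Blocking probability under arbitrary policies

### 4.1 A lower bound for hierarchical codebooks

The reserve is needed because, in a large codebook, some path receives flows in quick succession from the leaf upwards. Each of them looks ordinary when it arrives.

**Theorem 2.** *Let $0<\varepsilon<1/3$, let $m$ be an integer with $1\le m\le A$, and let $D=\lceil4m/\varepsilon^2\rceil$. Consider the complete $D$-ary codebook of height $m$, with $\xi$ circuits and unit sizes. The root has no traffic and every other beam has load $A/m$. Then every policy satisfies*
$$
\max_vp_v\ \ge\ \frac{\mathbb E\big(N+(1-2\varepsilon)m-\xi\big)^+}{A+2m},\qquad N\sim\text{Poisson}(A-\varepsilon m).
$$

### 4.2 Proof of Theorem 2

**A random path.** Write $p=\max_vp_v$ and $\tau=\varepsilon m/A\le\varepsilon$. For $1\le j\le m$ let $I_j=(-j\tau/m,-(j-1)\tau/m]$. Let $v_0$ be the root.

Given $v_{j-1}$, the *candidates* of level $j$ are the flows that arrive at its children during $I_j$. Select one uniformly and let $v_j$ be its beam. If there is none, let $v_j$ be a uniform child.

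The beam $v_{j-1}$ depends only on arrivals after $I_j$ and on the selection randomness. It is thus independent of all flows and decisions up to the end of $I_j$. Given $v_{j-1}$, the number of candidates is Poisson with mean $\nu=D\varepsilon/m\ge4/\varepsilon$, and on average at most $p\nu$ of them are blocked.

**Selected flows.** Let $Z_1$ count the levels that have fewer than $\nu/2$ candidates, or whose selected flow leaves before time $0$. By Chebyshev's inequality,
$$
\mathbb EZ_1\le m(4/\nu+\tau)\le2\varepsilon m .
$$
Let $Z_2$ count the levels that have at least $\nu/2$ candidates and whose selected flow is blocked. Then $\mathbb EZ_2\le m(2/\nu)p\nu=2pm$.

**Earlier flows.** Let $N'$ count the flows of $v_1,\dots,v_m$ that arrived by time $-\tau$ and are present at $0$. Let $Z_3$ of them be blocked.

The path and $Z_1$ are independent of the flows and decisions up to $-\tau$. So $N'$ is independent of $Z_1$, and it is Poisson with mean $Ae^{-\tau}\ge A-\varepsilon m$. Also $\mathbb EZ_3\le pA$, because the decision on a flow is independent of its own duration.

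The capacity constraint at leaf $v_m$ gives
$$
Z_2+Z_3\ge(N'+m-Z_1-\xi)^+ .
$$
Take expectations and apply Jensen's inequality to $Z_1$ given $N'$. Since $N'$ stochastically dominates $N$, the theorem follows. ∎

### 4.3 Optimal blocking and dimensioning

Consider all tree networks with routes of at most $L$ links, capacities equal to $\xi\ge1$ and loads at most $\xi$. Let $P(\xi,L)$ be the supremum over these networks of the infimum over policies of $\max_vp_v$.

**Corollary 1.** *Up to absolute constant factors,*
$$
P(\xi,L)\asymp\min\Big\{1,\ \frac1{\sqrt\xi}+\frac{\ln L}{\xi\ln\ln L}\Big\}.
$$
*If $\varphi(L)/\sqrt\xi\to\infty$ and $\varphi(L)/\xi\to0$, then $P(\xi,L)\sim\varphi(L)/\xi$. Both statements also hold for the class of hierarchical codebooks with at most $L$ leaves.*

*Proof.* Put $A=\xi-(1+\varepsilon)\varphi(L)$. If $A<\max(1,\xi/2)$, the claimed order is a constant and the upper bound is trivial. Otherwise retain each flow with probability $A/\xi$ and apply Theorem 1 with $\beta_l=0$. This gives
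$$
P(\xi,L)\le(1+\varepsilon)\varphi(L)/\xi+c_\varepsilon/\sqrt\xi .
$$

For a single beam of load $\xi$ with unit sizes, any policy has $p\,\xi\ge\mathbb E(\text{Poisson}(\xi)-\xi)^+\ge c\sqrt\xi$. This gives the first term of the lower bound, and settles the case of bounded $L$.

Next apply Theorem 2 with $A=\xi$ and the largest $m\le\xi$ such that $D^m\le L$. As $L\to\infty$, we have $m\ge(1-o(1))\min(\lfloor\xi\rfloor,\varphi(L))$. Jensen's inequality gives $P(\xi,L)\ge(1-3\varepsilon)m/(\xi+2m)$.

Take $\varepsilon=1/4$ for the first statement, and $\varepsilon$ arbitrarily small for the second. ∎

The corollary also applies to overload. One may thin the traffic to any vector that meets the link constraints on average, such as the optimum of a revenue or fairness objective. Each route then carries its target up to a relative loss of the order above.

**Corollary 2.** *Let $A,L,\beta\to\infty$ with $\beta=o(\ln A)$ and $\varphi(L)\le A$. Consider all tree networks with loads at most $A$ and routes of at most $L$ links. The least common capacity for which each of them has a policy with $\max_vp_v\le e^{-\beta^2/2}/\sqrt A$ is*
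$$
\xi=A+(1+o(1))\Big(\beta\sqrt A+\frac{\ln L}{\ln\ln L}\Big).
$$
*The same holds for hierarchical codebooks with at most $L$ leaves.*

*Proof.* For the upper bound, use Theorem 1 with $\beta_l=(1+\varepsilon)\beta$. The constant $c_\varepsilon$ is absorbed as $\beta\to\infty$.

For the lower bound, take $m=(1-o(1))\varphi(L)$ in Theorem 2, and suppose that $\xi\le A+(1-3\varepsilon)(m+\beta\sqrt A)$. Since $\mathbb EN\ge(1-\varepsilon)A$, moderate deviations for the Poisson law give
$$
\max_vp_v\ge\frac{\mathbb P\big(N-\mathbb EN\ge((1-3\varepsilon)\beta+1)\sqrt A\big)}{3\sqrt A}\ge\frac1{\sqrt A}\exp\Big(-(1+o(1))\frac{(1-3\varepsilon)^2\beta^2}{2(1-\varepsilon)}\Big).
$$
This eventually exceeds $e^{-\beta^2/2}/\sqrt A$. ∎

## 5 Blocking probability under product form policies

### 5.1 Limits of product form, and role of the assumptions

Let $\Phi\ge0$ be a nonincreasing function of the vector $\mathbf n$ of admitted flows. Assume that it is positive at $\mathbf 0$ and vanishes on inadmissible states. The associated *product form policy* admits a flow of route $v$ with probability $\Phi(\mathbf n+\mathbf e^v)/\Phi(\mathbf n)$.

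This class contains the policy of [5], static partitions, all coordinate convex policies, and their combinations with thinning.

**Theorem 3.** *There is an absolute constant $c>0$ such that, for all $\xi\ge1$ and $L\ge16$, the bound*
$$
\max_vp_v\ge c\min\{1,\sqrt{\ln L/\xi}\}
$$
*holds in each of the following cases, all with unit sizes and with capacities and link loads equal to $\xi$:*

1. *for every policy, on a binary codebook with at most $L$ leaves and suitable beam dependent mean durations;*
2. *for every product form policy, on the same codebook with a common mean duration;*
3. *for every policy, on a suitable network with at most $L$ links and a common mean duration, when routes may be arbitrary sets of links.*

In case 1, $\rho_v$ denotes the arrival rate times the mean duration.

For example, let $\xi=\ln L\to\infty$. On this codebook with a common mean duration, every product form policy blocks a fixed fraction of the flows of some beam. The policy of Corollary 1 blocks a fraction $O(1/\ln\xi)$ on every beam.

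### 5.2 Proof of Theorem 3

Put $m=\min(\lfloor\log_2L\rfloor,\lfloor\xi\rfloor)$, $a=\xi/m\ge1$ and $p=\max_vp_v$. If $N,N'$ are independent Poisson variables with the same mean in $[a/2,a]$, then $\mathbb E\max(N,N')\ge\mathbb EN+c_0\sqrt a$ for an absolute $c_0>0$.

**Unequal durations.** Take the binary codebook of height $m$, with load $a$ on each beam except the root, which has none. Give level $j$ the mean duration $R^j$, where $R=\max(8,2\sqrt a/c_0)$.

For a beam $v$ of level $j$, let $N_v$ count its flows that arrive in $(-R^j,-R^{j-1}]$ and are present at $0$. This is Poisson with mean $a(e^{-1/R}-e^{-1})\in[a/2,a]$. Starting from the root, let $v_j$ be the child of $v_{j-1}$ with the larger $N_v$, with ties broken in a fixed way.

The beam $v_{j-1}$ depends only on flows that arrive after $-R^{j-1}$. It is independent of all flows and decisions up to that time.

Consider the flows of $v_j$ that arrived by time $-R^{j-1}$ and are present at $0$. Their mean number is at least $ae^{-1/R}+c_0\sqrt a$. On average at most $2pa$ of them are blocked, as one sees by counting blocked flows in both children. The constraint at leaf $v_m$ gives
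$$
ma=\xi\ge m\big(a-a/R+c_0\sqrt a-2pa\big).
$$
Hence $p\ge c_0/(4\sqrt a)$, which proves case 1.

**Product form policies.** By detailed balance, the stationary law is proportional to $\Phi(\mathbf n)\prod_v\rho_v^{n_v}/n_v!$, whatever the mean durations. For fixed loads, the blocking probabilities therefore do not depend on the mean durations. Case 2 follows from case 1.

**General topologies.** We use a product instance in the spirit of the lower bound of [1]. Take $m$ pairs of routes, each route of load $a$. For each of the $2^m$ ways to pick one route per pair, create a link used by exactly the picked routes.

At time $0$, pick in each pair the route with more flows present. The constraint of the corresponding link gives $\xi\ge m(a+c_0\sqrt a-2pa)$. This proves case 3. ∎

## 6 Conclusion

On a tree network with Poisson arrivals and exponential durations of common mean, admission control can give every route, up to a constant factor, the Erlang blocking probability of its worst link. It needs a slightly enlarged square root margin and about $\ln L/\ln\ln L$ extra circuits per link, and this reserve is optimal in the worst case. For this traffic model, the result answers the admission control question of [5], and shows that an order optimal answer lies outside the product form class.

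The constants in the construction are very large, so the results are scaling laws rather than a tuned algorithm. We have not treated non-exponential durations, or mean durations that differ by a bounded factor.

# Appendix

## A Proof of Lemma 1

We use a weighted form of the heavy path decomposition [11]. Each link at the root starts a line. Proceed downwards. Once $l$ has been assigned to a line, $g(x,l)$ is known for all $x\in l$. Define
$$
\Psi(l)=\int_l(3/2)^{g(x,l)}\,d\mu(x).
$$
Continue the line of $l$ with the child link whose types contribute most to this integral. The other child links start new lines. A route through $l$ uses at most one child link, so each of these others contributes at most $\Psi(l)/2$.

We show by induction that $\Psi(l)\le4A$. If the line of $l$ starts at the root, then $\Psi(l)\le A$. Otherwise let $l_1$ be the first link of this line and $l_0$ its parent. Any $x\in l$ with $g(x,l)\ge1$ uses both $l_0$ and $l_1$, and $g(x,l)=g(x,l_0)+1$. Therefore
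$$
\Psi(l)\le A+\tfrac32\cdot\tfrac12\Psi(l_0)\le4A .
$$
Since $3\ln(3/2)>1$, Markov's inequality gives the lemma. ∎

## B Proof of Lemma 2

**Cores.** Number the links of the line $1,\dots,r$. A route that meets the line uses consecutive links $l_1,\dots,l_2$. Give its type $x=(v,y)$ the real interval $I_x=[l_1-y,\,l_2+y]$.

For a compact interval $S$, let $\operatorname{core}(S)=\{x:S\subset I_x\}$. This set decreases as $S$ grows, and its load is continuous in the endpoints of $S$. Moreover $\operatorname{core}(\{l\})=l$ and $\operatorname{core}([0,r+1])=\emptyset$.

**Construction.** We build a tree of pairs $(\mathcal P,S)$, where $\mathcal P$ is a set of links contained in the interval $S$. At level $i$, the sets $\mathcal P$ partition the line, the links of each $\mathcal P$ share their first $i$ targets, and $\operatorname{core}(S)$ has load $M_i$. Level $0$ is the single pair formed by all links and $[0,r+1]$.

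Take a pair $(\mathcal P,S)$ of level $i-1$. For each value $M$ of $M_i$ on $\mathcal P$, let $\mathcal P'$ be the set of links with this value and $H$ its convex hull.

- If $\mu(\operatorname{core}(H))\ge M$, continuity gives an interval $S'$ with $H\subset S'\subset S$ whose core has load $M$. Create the child $(\mathcal P',S')$.
- Otherwise, by continuity, each link of $\mathcal P'$ lies in a subinterval of $H$ whose core has load $M$. Take a minimal subfamily of these intervals that covers $\mathcal P'$. No point lies in three of them, since one of the three would be covered by the other two. Assign each link to the leftmost interval that contains it. This defines children whose link sets have disjoint convex hulls.

Let $\mathcal C_i(l)=\operatorname{core}(S)$, where $(\mathcal P,S)$ is the pair of level $i$ with $l\in\mathcal P$. These sets are nested and have the required loads. The pair determines the whole chain $(\mathcal C_1(l),\dots,\mathcal C_i(l))$.

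**Counting.** Fix the first $i$ targets and consider only the pairs that agree with them. At each level their link sets have disjoint convex hulls.

Fix a real point $\zeta$. If $\zeta$ is outside the hull of $\mathcal P$, at most one child interval of $(\mathcal P,S)$ contains $\zeta$, and none does unless $\zeta\in S$. At most one pair per level has $\zeta$ in its hull, and at most two of its child intervals contain $\zeta$. So the number of intervals containing $\zeta$ grows by at most one per level. At level $i$ it is at most $i+1$.

Finally, if $x\in l\setminus\mathcal C_i(l)$, the interval $S$ of $l$ meets $I_x$ and is not contained in it. So $S$ contains one of the two endpoints of $I_x$. There are at most $2(i+1)$ such pairs. ∎
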